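# HOW MANY LAYERS DOES NEIGHBOR DIVISION SAVE? PATHS VERSUS WALKS ON RANDOM REGULAR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An $l$-div GNN sorts the neighbors of a node by the lengths, up to $l$, of the connections between them and the node. The model is defined with paths but computed with powers of the adjacency matrix, which detect walks. We ask how many layers a given $l$ saves, and answer this up to an additive constant on random $d$-regular graphs, for every fixed $d\ge3$. Let $L=\log_{d-1}n$ and $\Lambda=\log_{d-1}\ln n$. Once $l$ is large enough to detect a cycle, the number of layers needed to separate all $n$ nodes is $\max\{L+\Lambda-l,\ \Lambda\}$ with paths (for $l\le n^{1/4}$) and $\max\{L+\Lambda-l,\ L/3\}$ with walks (for all $l$). So each unit of $l$ replaces one layer until a floor is reached, and the two floors are exponentially far apart. The floor for walks arises because one short odd cycle hides all longer ones in a large region around it.

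## 1 INTRODUCTION

Aggregate-combine graph neural networks (AC-GNNs) are bounded by color refinement (Xu et al., 2019; Morris et al., 2019), so they give all nodes of an unlabeled regular graph the same feature. The paper *Enhancement of GNN's Expressive Power via Reconsidering Modal Logic*, cited below as [LD], addresses this by dividing neighbors into types. It proves that the resulting hierarchy is strict in the division depth $l$, and tests $l=2$ on random regular graphs.

Strictness shows that a larger $l$ helps on some specially built graph. We ask what it buys on a typical one: *what is the exchange rate between $l$ and the number of layers?* The question has two versions, because Definition 2.2 of [LD] uses paths, while Theorem 2.1 of [LD] computes the types from walks. They coincide for $l=2$.

Earlier work on separating the nodes of random regular graphs follows three directions.

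1. **Rooted neighborhoods.** Distance profiles of radius $(1/2+\varepsilon)L$ suffice (Bollobás, 1982). The graph can be reconstructed from its neighborhoods at the sharp radius $(L+\Lambda)/2+O(1)$ (Mossel & Sun, 2015).
2. **Architectures that see distances.** Distance encoding (Li et al., 2020) and $K$-hop message passing (Feng et al., 2022) distinguish almost all regular graphs with $(1/2+\varepsilon)L$ layers or hops.
3. **Refinement from a seed.** Kučera (1987) starts from shortest cycles. Closest to our work, Isaev et al. (2026) prove that for sufficiently large $d$, any non-constant coloring becomes discrete within $2\operatorname{diam}+3$ rounds. They use switchings and anti-concentration, and obtain a seed from triangle counts.

The diameter is $L+\Lambda+O(1)$ (Bollobás & Fernandez de la Vega, 1982). The third direction therefore gives an upper bound of about $2L$ rounds, which does not improve with $l$.

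This paper makes three contributions.

(1) We determine the number of rounds of $l$-division refinement up to an additive constant, simultaneously in $l$. The exchange rate is one to one.

(2) We show that paths bring this number down to $\log_{d-1}\ln n$, whereas walks of any length leave it at $\frac13\log_{d-1}n$.

(3) We analyze refinement when the labels are computed from the graph itself and involve up to a constant fraction of its edges. The method is to condition on the union of all short cycles, and to compare two nodes at a scale that depends on their distance from short odd cycles.

## 2 TWO HIERARCHIES OF NEIGHBOR CLASSIFICATION

Graphs are finite, simple and undirected, with constant input features. Write $A_G$ for the adjacency matrix.

**Definition 2.1** (Types). Let $l\ge2$. The *path type* of an edge $uv$ is the set of $t\in\{2,\dots,l\}$ such that a path of length $t$ joins $u$ and $v$. Its *walk type* is the set of such $t$ with $(A_G^t)_{uv}>0$. An edge is *$l$-marked* if its type differs from the type of an edge in a tree.

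**Definition 2.2** (Separation time). In either reading, $l$-division color refinement starts from a constant coloring $c^0$ and sets
$$c^{t+1}(v)=\big(c^t(v),\ \{\!\{(\mathrm{type}(uv),c^t(u)):u\in N(v)\}\!\}\big).$$
Let $T_l^{\rm path}$ and $T_l^{\rm walk}$ be the least $t$ for which $c^t$ is injective, or $\infty$ if there is none. Both are non-increasing in $l$.

**Definition 2.3** (Levels). Let $g\ge3$. For paths, let $\mathcal C_g$ be the set of cycles of length at most $g$, and put $s_C=0$. For walks, let $\mathcal C_g$ be the set of odd cycles of length at most $g$, and put $s_C=\lfloor(g-|C|)/2\rfloor$. Define
$$\operatorname{lev}_g(x)=\min_{C\in\mathcal C_g}\big(\operatorname{dist}(x,C)-s_C\big),\qquad U_g=\{x:\operatorname{lev}_g(x)\le0\}.$$

Let $\operatorname{odd}(x)$ be the length of a shortest odd closed walk through $x$.

**Lemma 2.1.**

(i) *The walk type of an edge is determined by the length of a shortest odd closed walk through it.*

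(ii) $\operatorname{odd}(x)=\min_C\big(|C|+2\operatorname{dist}(x,C)\big)$, *over all odd cycles $C$.*

(iii) *$U_g$ is the set of ends of $(g-1)$-marked edges. Hence, for $g\le l+1$, the color $c^1(x)$ determines whether $x\in U_g$.*

Proofs are in Appendix B.

## 3 ROUNDS OF L-DIVISION COLOR REFINEMENT

Fix $d\ge3$ and put
$$b=d-1,\qquad L=\log_b n,\qquad \Lambda=\log_b\ln n.$$
Let $G$ be a uniformly random $d$-regular graph on $n$ nodes, with $dn$ even.

If no edge is $l$-marked, the coloring stays constant. By fact (F1) in Appendix A, for fixed $l$ this has limiting probability $\exp(-\sum_k b^k/2k)$. The sum is over $3\le k\le l+1$, with only odd $k$ for walks. The theorems describe the other case.

**Theorem 3.1** (Paths). *For every $\varepsilon>0$ there is $D=D(d,\varepsilon)$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. For every $l\le n^{1/4}$ for which $G$ has an $l$-marked edge,*
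$$\big|\,T_l^{\rm path}-\max\{L+\Lambda-l,\ \Lambda\}\,\big|\le D.$$
*The upper bound also holds for $l>n^{1/4}$.*

**Theorem 3.2** (Walks). *For every $\varepsilon>0$ there is $D=D(d,\varepsilon)$ such that, for large $n$, the following holds with probability at least $1-\varepsilon$. For every $l$ for which $G$ has an $l$-marked edge,*
$$\big|\,T_l^{\rm walk}-\max\{L+\Lambda-l,\ L/3\}\,\big|\le D.$$

Up to an additive constant, there are three regimes.

| Division depth | Paths | Walks |
|---|---|---|
| $l\le 2L/3+\Lambda$ | $L+\Lambda-l$ | $L+\Lambda-l$ |
| $2L/3+\Lambda\le l\le L$ | $L+\Lambda-l$ | $L/3$ |
| $L\le l\le n^{1/4}$ | $\Lambda$ | $L/3$ |

Here is the intuition. About $b^l$ edges are marked, so a typical node sees a mark after $L-l$ rounds. Another $\Lambda$ rounds supply the order of $\log n$ bits that identify it.

Walks have a further obstruction. At distance $i$ from a triangle, an edge lies on an odd closed walk of length about $2i$, and its type ignores all longer ones. There are about $b^i$ such edges, and each has a shorter odd closed walk with probability about $b^{2i}/n$. The corners of the triangle therefore look alike until $b^{3i}\approx n$.

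## 4 DEPTH OF THE NEIGHBOR DIVISION FRAMEWORK

Consider $l$-div AC-GNNs with arbitrary aggregation and combination functions, as in equations (13) and (14) of [LD]. By induction on $t$, the feature after $t$ layers is a function of $c^t$, and it determines $c^t$ when these functions are injective. So $T_l$ is the least depth at which every labeling of the nodes of $G$ can be realized. The theorems give the following.

**Corollary 4.1.** *For every $\varepsilon>0$ there is $D$ such that, for large $n$, both statements hold with probability at least $1-\varepsilon$.*

(i) *With path types and $l=\lceil L\rceil$, every node labeling is realized by a network with at most $\Lambda+D$ layers.*

(ii) *With walk types, some two nodes get the same output from every network with fewer than $L/3-D$ layers, whatever its width and its value of $l$.*

The types in (i) can be computed in polynomial time, since only $O(n)$ paths of length at most $\lceil L\rceil$ start at each node.

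These results are asymptotic and concern fixed $d$. The floor $L/3$ concerns the hardest pair of nodes, and we make no such claim about a typical pair. We have not proved the floor $\Lambda$ for path types with $l>n^{1/4}$.

## REFERENCES

[LD] *Enhancement of GNN's expressive power via reconsidering modal logic.* Manuscript.

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

B. Bollobás. A probabilistic proof of an asymptotic formula for the number of labelled regular graphs. *European J. Combin.*, 1980.

B. Bollobás. Distinguishing vertices of random graphs. *Ann. Discrete Math.*, 1982.

B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.

B. Bollobás and W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 1982.

J. Feng, Y. Chen, F. Li, A. Sarkar and M. Zhang. How powerful are K-hop message passing graph neural networks. *NeurIPS*, 2022.

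M. Isaev, T. Makai, B. McKay, P. Prałat, J. Tan and M. Zhukovskii. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.

L. Kučera. Canonical labeling of regular graphs in linear average time. *FOCS*, 1987.

P. Li, Y. Wang, H. Wang and J. Leskovec. Distance encoding: design provably more powerful neural networks for graph representation learning. *NeurIPS*, 2020.

E. Lubetzky and A. Sly. Cutoff phenomena for random walks on random regular graphs. *Duke Math. J.*, 2010.

B. McKay, N. Wormald and B. Wysocka. Short cycles in random regular graphs. *Electron. J. Combin.*, 2004.

C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.

E. Mossel and N. Sun. Shotgun assembly of random regular graphs. arXiv:1512.08473, 2015.

K. Xu, W. Hu, J. Leskovec and S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A THE PAIRING MODEL

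Give each vertex $d$ half-edges and pair all $dn$ of them uniformly at random. This produces a multigraph $G$. Definition 2.3 applies to it, with loops and double edges counted as cycles. A half-edge also denotes its edge, directed away from its vertex, which we call its *tail*. A walk is *non-backtracking* (NB) if it never immediately reverses an edge.

We use three known facts.

**(F1)** The probability that $G$ is simple tends to a positive constant, and given this, $G$ is uniform. In the uniform graph, the numbers of cycles of fixed lengths $k\ge3$ converge to independent Poisson variables with means $b^k/2k$ (Bollobás, 1980).

**(F2)** There is $\iota=\iota(d)>0$ such that, with probability $1-o(1)$, every set $S$ of at most $n/2$ vertices of the uniform graph has at least $\iota|S|$ outgoing edges (Bollobás, 1988).

**(F3)** With probability $1-o(1)$, every ball of radius $\lfloor L/5\rfloor$ in the uniform graph contains at most one cycle (Lubetzky & Sly, 2010, Lemma 2.1).

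Call $G$ *tame* if it is simple and has the properties in (F2) and (F3). It suffices to show, in the pairing model, that $G$ is tame and violates a theorem with probability $O(\varepsilon)$.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, while $O_\varepsilon(1)$ may also depend on $\varepsilon$. We take $n$ large in terms of all constants.

To *expose* a half-edge is to reveal its partner. A half-edge in no revealed pair is *free*. An exposure is a *collision* if it reaches a vertex already seen. We use the standard bound that, if each of at most $m$ trials succeeds with conditional probability at most $p$, then
$$\Pr(\text{at least }x\text{ successes})\le(\mathrm e\,mp/x)^x.\tag{1}$$

## B PROOFS

### B.1 PROOF OF LEMMA 2.1

Let $k$ be the length of a shortest odd closed walk through $uv$. A shortest even walk from $u$ to $v$ has length $k-1$, and every walk can be lengthened by two. So the walk type consists of all odd $t$ and all even $t\ge k-1$ in the range. This proves (i).

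In (ii), the inequality $\le$ is clear. Conversely, an odd closed walk through $x$ contains an edge whose ends have the same distance $s$ from $x$, so its length is at least $2s+1$. In a breadth-first tree from $x$, that edge closes an odd cycle $C$ with $|C|+2\operatorname{dist}(x,C)\le2s+1$.

For (iii), an edge is $(g-1)$-marked exactly when it lies on a cycle (for paths) or an odd closed walk (for walks) of length at most $g$. For walks, apply (ii). ∎

### B.2 PROOFS ABOUT SHORT CYCLES

Fix one of the two readings. Let $K_g$ be the union of all cycles of length at most $g$, viewed as a partial pairing. Put
$$w_g=\sum_{|C|\le g}|C|\,b^{(g-|C|)/2},\qquad V_t=\{x:\operatorname{lev}_g(x)\le t\}.$$
Then $K_g$ has at most $w_g$ vertices and at most $w_g$ edges. For $t\ge0$, the set $V_t$ is the ball of radius $t$ around $U_g$, and $|V_t|=O(w_gb^t)$.

The next lemma is a switching argument, in the tradition of McKay et al. (2004).

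**Lemma B.1.** *Condition on $K_g=K$ and on $G$ containing a partial pairing $P\supseteq K$ that leaves $F$ half-edges free. Two given free half-edges are then paired with probability at most $1/(F-O(b^g))$, provided the denominator is positive.*

*Proof.* The conditional law is uniform on the set $\mathcal G$ of pairings that contain $P$ and have all their cycles of length at most $g$ inside $K$.

Suppose $G\in\mathcal G$ pairs the given half-edges $h,h'$. Choose an ordered pair $(a,a')$ of $G\setminus P$ whose vertices are at distance more than $g$ from those of $h,h'$. There are $F-O(b^g)$ choices. Replace $hh',aa'$ by $ha,h'a'$.

A new cycle of length at most $g$ cannot contain an old path between the two deleted edges. It must therefore use both new edges and an old path between the vertices of $h$ and $h'$. Then $hh'$ lay on a cycle of length at most $g$, which is impossible. So the new pairing is in $\mathcal G$. It determines $G$ and $(a,a')$, and the bound follows. ∎

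We apply this only with $F\ge2n$ and $g\le L-H$, for a large constant $H$. The bound is then at most $1/n$.

**Lemma B.2.** *Given $\varepsilon$, there are constants $A$, $c>0$ and an integer $q\ge2$ such that the following holds for every sufficiently large integer $H$. Put $\rho=\rho(g)=\lfloor L\rfloor-g-q$. Outside an event of probability $O(\varepsilon)$, a tame $G$ satisfies, for all $3\le g\le L-H$:*

(G1) $w_g\le Ab^g$;

(G2) *if $U_g\ne\emptyset$, at least $cn$ edges join level $\rho$ to level $\rho+1$;*

(G3) *$G$ has an odd cycle of length at most $A$.*

*Moreover, (G1) implies $|V_{\rho+1}|+w_g\le n/(100d)$.*

We call a tame graph with these properties *good*.

*Proof.* **Counting cycles.** For $k\le L$, let $n_k$ be the number of $k$-cycles. Direct counting gives $\mathbb En_k=(1+O(k^2/n))\,b^k/2k$. For $k\ge3$, let $I_k=\sum|V(C)\cap V(C')|$, over ordered pairs of distinct $k$-cycles.

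Condition on the presence of $C$. A cycle $C'\neq C$ meeting it consists of $m\ge1$ common paths, possibly single vertices, and $m$ connecting paths, called ears. An ear of length $t$ with prescribed ends contributes a factor $O(b^t/n)$ to the expected count. Summing over the length $s$ of the common path, the case $m=1$ contributes
$$\sum_{s<k}O\big(k(s+1)b^{k-s}/n\big)=O(kb^k/n).$$
For $m\ge2$ there are at most $(2k^3)^m$ choices of common paths and ear lengths. These cases contribute at most $kb^k\sum_{m\ge2}O(k^3/n)^m=O(kb^k/n)$. Hence $\mathbb EI_k=O(b^{2k}/n)$.

Two vertex-disjoint cycles are independent up to a factor $1+O(k^2/n)$. Chebyshev's and Markov's inequalities now give
$$\Pr\big(|kn_k-b^k/2|>b^k/4\big)=O(kb^{-k}+k^2/n),\qquad \Pr(I_k>b^k/8)=O(b^k/n).$$
Summed over $k_0\le k\le L-H$, these are at most $\varepsilon$ when $k_0$ and $H$ are large. Outside these events the $k$-cycles cover at least $kn_k-I_k\ge b^k/8$ vertices.

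Bound $n_k$ for $k<k_0$ by Markov's inequality. For a suitable $A$ we obtain (G1) and (G3). Using an odd $k\in\{g-1,g\}$ when $g>k_0$, we also obtain
$$U_g=\emptyset\quad\text{or}\quad|U_g|\ge b^g/A.\tag{2}$$

**Growth.** Choose $j$ with $\iota(1+\iota/d)^j/A-A\ge1$. Take $q$ large enough for the last sentence of the lemma, and $H>q+j$.

Condition on a value of $K_g$ satisfying (G1). Expose all half-edges at $V_{-1}$ by breadth-first search. In stage $t=0,\dots,\rho$, expose the $f_t$ half-edges at $V_t$ that are still free.

Call an exposure *wasted* if it reaches $V(K_g)\cup V_t$ or a vertex reached earlier in the stage. Let $z_t$ be the number of wasted exposures. At least $f_t-2z_t$ exposures are not wasted, and each finds $b$ new free half-edges. At most $z_t$ of these are used later in the stage. Thus $f_{t+1}\ge b(f_t-3z_t)$, and the number of edges from level $\rho$ to level $\rho+1$ is at least
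$$f_\rho-2z_\rho\ \ge\ b^\rho\big(b^{-j}f_j-3S\big),\qquad S=\sum_{t=0}^{\rho}b^{-t}z_t.\tag{3}$$

If $G$ is tame and $U_g\neq\emptyset$, then (2) and (F2) give $f_j\ge\iota|V_j|-w_g\ge b^g$.

Stage $t$ has $O(w_gb^t)$ exposures. By Lemma B.1, each is wasted with conditional probability $O(w_gb^t/n)$. So the conditional means of the terms of $S$ sum to at most $\mu=O(A^2b^{g-q})$. The terms lie in $[0,1]$, so the martingale obtained by subtracting these means has variance at most $\mu$. For large $q$, Chebyshev's inequality gives
$$\Pr(S>b^{g-j}/6)=O(A^2b^{2j-q-g}).$$
The sum over $g$ is at most $\varepsilon$ for large $q$. Otherwise (3) is at least $b^{\rho+g-j}/2\ge cn$, with $c=b^{-q-j-1}/2$. ∎

### B.3 PROOFS OF THE UPPER BOUNDS

Colors forget the order of neighbors, so we need anti-concentration up to tree automorphisms.

**Lemma B.3.** *For every $c'>0$ there are a power $M$ of $b$ and $\gamma\in(0,1/8)$ with the following property. Place independent bits on the $N\ge M$ leaves of a complete $b$-ary tree. Suppose at least $N/2$ of them are Bernoulli$(p)$, with $c'\le p\le1/2$. Then, for any fixed bit pattern $\sigma$, the random pattern is within Hamming distance $\gamma N$ of an automorphic image of $\sigma$ with probability at most $\mathrm e^{-N/M}$.*

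*Proof.* Split the leaves into $\beta=N/M$ blocks, each the leaf set of a subtree. At least $\beta/4$ blocks contain at least $M/4$ Bernoulli$(p)$ bits. The sum in such a block takes any given value with probability at most $\eta=O((c'M)^{-1/2})$.

Automorphisms induce at most $(b!)^\beta$ permutations of the blocks. So the random pattern is an image of a given pattern with probability at most $(b!\,\eta^{1/4})^\beta$, which is at most $\mathrm e^{-2\beta}$ for large $M$. For small $\gamma$, at most $\mathrm e^{\beta}$ patterns lie within distance $\gamma N$ of $\sigma$. Sum over them. ∎

Fix $M$ and $\gamma$ for $c'=c/(2d)$, and put $\kappa=\min\{\gamma,1/(2M)\}$.

A *scale* is a pair of integers $(g,r)$ with $3\le g\le L-H$ and $M\le N:=b^r\le\ln^2n$. Given a scale and half-edges $e,f$ with distinct tails, expose all half-edges at vertices within distance $r-1$ of the two tails. The resulting partial pairing $P$ has $O(N)$ pairs.

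Call $(e,f)$ *separated* if, in $P$, the edges $e$ and $f$ are bridges leading to two disjoint complete $b$-ary trees of height $r-1$. From now on, *leaves* are the leaves of these two trees. The free half-edges at the leaves are *ports*. Each tree has $N$ ports, which we regard as its $r$-th level.

For a port $h$, put
$$Y_h=1\iff\text{some NB walk of length }\rho+1\text{ starts with }h\text{ and ends in }U_g.$$
A separated pair *matches* if some isomorphism between its trees preserves $Y$. It is *admissible* if every leaf $x$ satisfies
$$\operatorname{lev}_g(x)\ge\max\{r+H-g,\ -\rho\}.\tag{4}$$

**Proposition B.4.** *Let $H$ be sufficiently large. Condition on any $P$ for which $(e,f)$ is separated. The probability that $G$ is good, $U_g\ne\emptyset$, and $(e,f)$ is admissible and matches is at most $4\mathrm e^{-\kappa N}$.*

*Proof.* Put $\tau=L-r-H$. Call a port *returning* if it starts an NB walk of length between $1$ and $\tau$ that ends at a leaf. Note that $\tau>g/2$ and
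$$\rho+1+g-r-H\le\tau.\tag{5}$$

**Step 1: few ports return.** Conditioning only on $P$, expose in breadth-first order all half-edges at vertices within distance $\tau/2$ of $V(P)$. There are at most $m=O(Nb^{\tau/2})$ exposures, each a collision with probability $O(m/n)$. Here $m^2/n=O(Nb^{-H})$.

The pairs that are not collisions form disjoint branches hanging from the free half-edges at $V(P)$. A walk witnessing that $h$ returns uses only exposed pairs until it first revisits $V(P)$. So some collision involves $h$ or its branch. Each collision serves at most two ports. By (1), for large $H$,
$$\Pr(\text{more than }\gamma N\text{ ports return})\le \mathrm e^{-\gamma N}.\tag{6}$$

**Step 2: few ports lie in $K_g$.** Suppose at most $\gamma N$ ports return, but more than $N/4$ ports of the first tree lie in $K_g$.

The leaves on a cycle of length at most $g$ cut it into arcs, and at most one arc is longer than $\tau$. The cycle therefore contains at most two non-returning ports. Scanning the ports in a fixed order, we can greedily select $h_1,\dots,h_k$, with $k=\lceil N/16\rceil$, such that each $h_i$ lies on a cycle of length at most $g$ avoiding $h_{i+1},\dots,h_k$.

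Fix such a list. There are at most $2^N$ lists. Let $\mathcal A_i$ be the set of pairings containing $P$ in which $h_1,\dots,h_i$ have such cycles.

Given $G\in\mathcal A_i$, choose these cycles and let $a$ be the partner of $h_i$. There are at least $n$ ordered pairs $(a',a'')$ of $G$ outside $P$ and the chosen cycles. Replacing $h_ia,\ a'a''$ by $h_ia',\ aa''$ gives a member of $\mathcal A_{i-1}$. In it, $a$ is still within distance $g$ of $h_i$, along the rest of the cycle. The new pairing and $a$ determine $G$ and $(a',a'')$. Hence $n|\mathcal A_i|\le O(b^g)|\mathcal A_{i-1}|$.

For large $H$, the situation of this step thus has probability at most
$$2^N\,O(b^{-H})^{N/16}\le \mathrm e^{-N}.\tag{7}$$

**Step 3: explore from the cycles.** Start again from $P$, and condition also on a value of $K_g$ satisfying (G1), with $\mathcal C_g\neq\emptyset$. Let $G^-$ be $G$ without the pairs containing a port. Define $\operatorname{lev}^-$ like $\operatorname{lev}_g$, using the same vertex sets $V(C)$ but distances in $G^-$. Let $U^-=\{\operatorname{lev}^-\le0\}\subseteq U_g$.

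By breadth-first search, expose all non-port half-edges at vertices with $\operatorname{lev}^-\le\rho-1$. This determines the set
$$Z=\{y:\text{an NB walk of length }\rho\text{ in }G^-\text{ joins }y\text{ to }U^-\}.$$
There are at most $n/100$ exposures. By Lemma B.1, each hits a port of the first tree with probability at most $N/n$. By (1),
$$\Pr(\text{more than }N/4\text{ of these ports are hit})\le \mathrm e^{-N/2}.\tag{8}$$

Let $p$ be the fraction of the remaining free half-edges that lie at $Z$. Since $Z\subseteq V_\rho$, we have $p\le1/2$. We claim that $p\ge c'$ if $G$ is good and $(e,f)$ is admissible.

Consider the at least $cn$ edges $yz$ with $y$ at level $\rho$ and $z$ at level $\rho+1$. They are still unexposed unless they lie in $K_g\cup P$. Take a geodesic of length $s_C+\rho$ from some $C\in\mathcal C_g$ to $y$. If it contains no leaf, then $y\in Z$. If it contains a leaf $x$, then (4) and (5) give
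$$\operatorname{dist}(x,y)\le\rho-\operatorname{lev}_g(x)\le\tau.$$
Only $O(Nb^\tau)=O(b^{-H}n)$ vertices are this close to a leaf. Also $|K_g\cup P|\le Ab^{-H}n+o(n)$. For large $H$, at least $cn/2$ free half-edges lie at $Z$, which proves the claim.

**Step 4: the bit of a port is decided by its partner.** Put $X_h=1$ if the partner of $h$ lies at $Z$, and $X_h=0$ otherwise. We claim that $X_h=Y_h$ for every non-returning port of an admissible pair.

The edge of $h$ is not in $G^-$, so $X_h=1$ implies $Y_h=1$. Conversely, let a walk $W$ witness $Y_h=1$, ending at $y\in U_g$. Let $Q$ be a geodesic of length at most $s_C$ from $y$ to some $C\in\mathcal C_g$.

If $W$ visits a leaf $x$ at a time $t\ge1$, then $t\le\rho+1-\operatorname{lev}_g(x)\le\tau$. So $h$ returns.

If $Q$ visits a leaf $x$, then
$$\operatorname{dist}(y,x)\le-\operatorname{lev}_g(x)\le\min\{\rho,\ g-r-H\}.$$
Follow $W$, then follow $Q$ as far as $x$, and cancel backtracking. At most $\rho$ steps of $W$ cancel, so its first step survives. By (5) the resulting walk has length at most $\tau$, and again $h$ returns.

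Thus $Q$ and the last $\rho$ steps of $W$ lie in $G^-$. Hence $y\in U^-$ and $X_h=1$.

**Step 5: expose the ports.** Suppose that after Step 3 we have $p\in[c',1/2]$ and at least $N/2$ ports of the first tree are free. Expose the free ports of both trees in a fixed order. Put $X'_h=X_h$, with one exception: if $h$ is taken by an earlier port during this step, let $X'_h$ be a fresh Bernoulli$(p)$ bit. Such a port is returning.

By Lemma B.1, each value of each new bit has conditional probability at most $1+\delta$ times its Bernoulli$(p)$ probability, where $\delta=O(b^{-H})$. So the law of the new bits is at most $(1+\delta)^{2N}$ times the product law.

Under the product law, fix the bits of the second tree and apply Lemma B.3. It follows that the two $X'$-patterns agree up to isomorphism and $\gamma N$ errors with probability at most
$$(1+\delta)^{2N}\mathrm e^{-N/M}\le \mathrm e^{-N/(2M)}\tag{9}$$
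for large $H$.

Finally, suppose the event of the proposition occurs and none of the events in (6), (7), (8) does. Then the hypotheses of Step 5 hold, and $X'$ differs from $Y$ on at most $\gamma N$ ports. So the event in (9) occurs. Adding the four bounds completes the proof. ∎

Fix $H$ from now on. The next lemma is deterministic. It starts from the familiar correspondence between colors and unfolded trees (Angluin, 1980).

**Lemma B.5.** *Let $G$ be tame and let $(g,r)$ be a scale with $g\le l+1$. Suppose $u\ne v$ have the same color after $r+\rho+H+42$ rounds. Then there is a separated matching pair $(e,f)$ whose tails are within distance $H+40$ of $u$ and $v$ respectively. Moreover,*
$$\operatorname{dist}(x,C)\ge r+H+\operatorname{dist}(\{u,v\},C)\tag{10}$$
*for every leaf $x$ and every cycle $C$ with $|C|+\operatorname{dist}(x,C)\le L/50$.*

*Proof.* Let $t$ be the stated number of rounds. There is a bijection $\varphi$ from NB walks of length at most $t$ from $u$ to those from $v$ that preserves lengths, prefixes and edge types, and under which corresponding walks of length $i$ end at vertices with equal $c^{t-i}$. To extend $\varphi$ by one step, take the two equal multisets in Definition 2.2, remove the equal entries of the incoming edges, and match the rest.

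Let $G'$ be induced on the union of the balls of radius $\lfloor L/20\rfloor$ around $u$ and $v$. By (F3), each component of $G'$ has at most one cycle. Repeatedly delete vertices of degree one other than $u$ and $v$, and call the result $\Gamma$. Then $G'$ is $\Gamma$ with pendant trees.

In $\Gamma$ we have $\sum_x\max\{\deg x-2,0\}\le2$, so a ball of radius $20$ has at most $81$ vertices. A graph with at most one cycle has at most two NB walks with given ends and length. So at most $162$ NB walks of length $20$ from a given vertex stay in $\Gamma$.

Call $W$ *split* if $W$ and $\varphi(W)$ use different directed edges at every step. If a split walk and its image end at different vertices, all its one-step extensions are split. If they end at the same vertex, extend $W$ by the reverse of the last edge of $\varphi(W)$. This extension is split, and the new ends differ because $G$ is simple.

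There are therefore at least $2^{10}>2\cdot162$ split walks of length $20$. For one of them, both $W$ and $\varphi(W)$ leave $\Gamma$. Their last edges are distinct and point away from $\Gamma$.

Extend both walks by one step so that neither last edge lies below the other. If one was above the other, this is done by choosing for it a branch that avoids the other, which is possible as $b\ge2$. Extend by $H+20$ further steps, and let $e,f$ be the last edges.

The pair $(e,f)$ is separated. It matches, because $\varphi$ preserves $c^1$ at the ends of all walks involved in $Y$, and $c^1$ determines membership in $U_g$.

For (10), the cycle $C$ and a geodesic from $x$ to it lie in $G'$, so $C\subseteq\Gamma$. The geodesic takes at least $r+H+20$ steps to reach $\Gamma$, and enters it within distance $20$ of $u$ or $v$. ∎

The first half of (4) always holds for this pair. If $g\ge2(r+H)$, then $\operatorname{lev}_g(x)\ge-g/2\ge r+H-g$. Otherwise (10) shows that every $C\in\mathcal C_g$ is at distance at least $r+H$ from $x$, which is enough.

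Put $r^*=\lceil\log_b(3\kappa^{-1}\ln n)\rceil=\Lambda+O_\varepsilon(1)$. Apply Proposition B.4 to at most $(dn)^2$ pairs and $L$ values of $g$. Outside an event of probability $o(1)$, a good graph satisfies:

**(A)** At no scale $(g,r^*)$ with $U_g\ne\emptyset$ does an admissible pair match.

**Upper bound in Theorem 3.1.** Take $g=\min\{l+1,\lfloor L\rfloor-H\}$. Then $U_g\ne\emptyset$, by the hypothesis or by (G3). Levels are non-negative for paths, so the pair from Lemma B.5 would be admissible, contradicting (A). Hence
$$T_l^{\rm path}\le r^*+\rho+H+42=\max\{L+\Lambda-l,\ \Lambda\}+O_\varepsilon(1).\qquad∎$$

**Upper bound in Theorem 3.2.** Near a short odd cycle the second half of (4) can fail at the scale $r^*$. Few vertices are affected, so smaller trees suffice for them.

Call $(e,f)$ *cyclic* if every component of its partial pairing $P$ contains a cycle. Then $P$ has at least as many edges as vertices, so its exposure from the two tails had at least two collisions. For a given pair this has probability $O(N^4/n^2)$.

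Choose an integer $r_0>2(H+40)$ with $b^{r_0}\ge M$ and $\sum_{r\ge r_0}b^{4r}\exp(-\kappa b^r)\le\varepsilon$. Put
$$g_r=\lfloor2L/3\rfloor+r-r_0-q.$$
By Proposition B.4 and (G3), outside an event of probability $O(\varepsilon)$, a good graph satisfies:

**(B)** At no scale $(g_r,r)$ with $r_0\le r<r^*$ does a cyclic admissible pair match.

Given $u\ne v$, let $\omega=\min\{\operatorname{odd}(u),\operatorname{odd}(v)\}$ and $r'=\max\{\omega,r_0\}$. Choose
$$(g,r)=\begin{cases}(g_{r'},\,r')&\text{if }r'<r^*\text{ and }g_{r'}\le l+1,\\ (\min\{l+1,g_{r^*}\},\,r^*)&\text{otherwise.}\end{cases}$$
In both cases $U_g\ne\emptyset$ and $g\le\min\{g_r,g_{r'}\}$. Consequently
$$g\le 2L/3+\min\{r,\omega\}-q.\tag{11}$$
Also $r+\rho\le\max\{L+\Lambda-l,\ L/3\}+O_\varepsilon(1)$.

Suppose $u$ and $v$ have the same color after $r+\rho+H+42$ rounds, and take the pair from Lemma B.5. Let $x$ be a leaf. If $\operatorname{odd}(x)\le3r$, then Lemma 2.1(ii) and (10) give $\operatorname{odd}(x)\ge2r+\omega$. So in every case, using (11) and $q\ge2$,
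$$\operatorname{odd}(x)\ge3\min\{r,\omega\}\ge3g-2\lfloor L\rfloor+2q=g-2\rho.$$
Hence $\operatorname{lev}_g(x)\ge(\operatorname{odd}(x)-g)/2\ge-\rho$, and the pair is admissible.

In the second case this contradicts (A). In the first case $\omega\le l+1$, so equality of $c^1$ gives $\operatorname{odd}(u)=\operatorname{odd}(v)=\omega$. Each tail then lies on an odd closed walk of length at most $\omega+2(H+40)\le2r-1$. That walk lies in $P$. So the pair is cyclic, contradicting (B). ∎

### B.4 PROOFS OF THE LOWER BOUNDS

**The term $L+\Lambda-l$, in both readings.** If $l+1>L-H$, this term is at most $\Lambda+O_\varepsilon(1)$ and is covered by the floors below. So let $g=l+1\le L-H$. Condition on $K_g$ satisfying (G1), and expose all half-edges at $V_{\rho-1}$. This determines $V_\rho$.

Let $s=\Lambda-O(1)$ be the largest radius for which breadth-first search in the $d$-regular tree takes at most $\frac12\log_2n$ exposures. Call a vertex *used* if it lies in $V_\rho\cup V(K_g)$ or has been seen since.

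Perform $\lceil n^{2/3}\rceil$ trials. Each starts at an unused vertex and searches to radius $s$, failing as soon as an exposure reaches a used vertex. At most $n/(50d)$ vertices are ever used. By Lemma B.1, each exposure avoids them with conditional probability at least $1/2$. So each trial succeeds with conditional probability at least $n^{-1/2}$.

With probability $1-o(1/L)$, two trials succeed. Their roots are at distance more than $\rho+s$ from $U_g$. For $\rho+s$ rounds they see only a regular tree of unmarked edges, so they keep the same color. A union bound over $g$ gives
$$T_l>\rho+s=L+\Lambda-l-O_\varepsilon(1)$$
for all these $l$ at once. ∎

**The floor $L/3$ for walks.** Let $t=\lfloor L/3\rfloor-D'$, with $D'$ a large constant. Consider distinct cycles $C,C'$ at distance $m$ such that
$$|C|\le A,\qquad |C'|+2\max\{m-t,0\}\le2t+A.\tag{12}$$
If they meet, then $C$ has an ear of length at most $2t+A$. The expected number of such configurations is $O(Ab^{2A+2t}/n)=o(1)$.

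If they are disjoint, join them by a shortest path. The resulting graph has one more edge than it has vertices, so for given lengths its expected count is $O(b^{|C|+m+|C'|}/n)$. Summing over (12) gives $O(b^{2A+3t}/n)$, because the terms decrease geometrically on both sides of $m=t$. For large $D'$, no pair satisfies (12), except with probability $\varepsilon$.

Assume this, and use (G3) to choose an odd cycle $C$ of length $k\le A$. A closed walk through $x$ that traverses all edges of a cycle $C'$ has length at least $|C'|+2\operatorname{dist}(x,C')$. So a closed walk of length at most $2t+k$ through a vertex within distance $t$ of $C$ contains no cycle other than $C$.

It follows that the ball of radius $t$ around $C$ is $C$ with identical complete trees attached. Indeed, any further edge would close a cycle of length at most $2t+k$ in the ball.

It also follows that a shortest odd closed walk through an edge of $C$ has length $k$. For an edge between distances $i-1$ and $i\le t$ from $C$, the length is $k+2i$. By Lemma 2.1(i), the rotations of $C$ extend to automorphisms of the ball that preserve walk types, for every $l$. All vertices of $C$ thus have the same color $c^t$, and $T_l^{\rm walk}>t$. ∎

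**The floor $\Lambda$ for paths.** By monotonicity we may take $l=\lfloor n^{1/4}\rfloor$. We show that a type can be described with $O(1)$ bits on average.

Call a length $k\in[3,l+1]$ *exceptional* for a half-edge $h$ in two cases: $k\le L$ and $h$ lies on a $k$-cycle, or $k>L$ and it does not. The exceptional lengths determine the type. For $k\le L$, a first moment bound shows that $k$ is exceptional with probability $O(b^{k-L})$.

For $k>L$, let $s$ be the largest integer with $2s+2\le k$ and $b^{2s}\le n\ln^2n$. Expose an NB walk of length $k-2s-1$ starting with $h$. It is a path except with probability $O(k^2/n)$.

From its two ends grow two trees to depth $s$, level by level, discarding collisions. Without collisions each tree would have $b^{s+1}$ free half-edges at depth $s$. At depth $i$ there are $O(b^i)$ exposures. Each is a collision with probability $O(n^{-1/2}\ln n)$, and a collision there costs $O(b^{s-i})$ of the final half-edges. By Markov's inequality, both trees keep at least $b^{s+1}/2$ of them, except with probability $O(n^{-1/3})$.

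Now expose the final half-edges of the first tree until one is paired with a final half-edge of the second. This closes a $k$-cycle through $h$. At least $b^{s+1}/4$ attempts are available, each with success probability at least $b^{s+1}/(2dn)$. Therefore
$$\Pr(k\text{ is exceptional})\le O(n^{-1/3})+\exp\big(-\Omega(b^{k-L})\big).$$

Encode a type by a self-delimiting list of its exceptional lengths, using $O(\log(2+|k-L|))$ bits for $k$. By the bounds above, the expected code length is $O(1)+O(l\,n^{-1/3}\log n)=O(1)$.

Describe a vertex by concatenating the codes on its tree of NB walks of depth $t$, in breadth-first order. This description determines $c^t$. Each half-edge is the last step of $O(b^t)$ NB walks of length at most $t$, so the expected total length of all descriptions is $O(nb^t)$.

With probability at least $1-\varepsilon$, half of the vertices therefore have descriptions of length $O(b^t/\varepsilon)$. For a suitable $t=\Lambda-O_\varepsilon(1)$, this is at most $\frac12\log_2n$. There are at most $2\sqrt n$ such strings, so two vertices share a description. Hence $T_l^{\rm path}>t$. ∎

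Together with Section B.3, these three bounds prove Theorems 3.1 and 3.2.
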